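# Unmasking SmartCLIP: How Wide Must a Plain Dual Encoder Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartCLIP lets each caption choose some coordinates of the image embedding, and takes a cosine on those coordinates alone. The mask adds only one bit per coordinate to the caption. One might therefore expect a moderately wider CLIP to behave in the same way.

We determine how much wider it must be, up to constant factors in the exponent. Suppose the embedding has width $d$ and masks keep at most $k$ coordinates. Reproducing the *scores* to a small fixed accuracy takes width $(2d/k)^{\Theta(\sqrt k)}$. Reproducing only the *ranking* of images whose scores differ by a small fixed margin takes width $d^{\Theta(\log k)}$. We also find the dependence on the tolerance $\varepsilon$. Ranking costs $d^{\Theta(\varepsilon^{-1}\log k)}$ when $\varepsilon$ is polynomially above $k^{-1/2}$, and costs as much as scoring when $\varepsilon$ is polynomially below it. By comparison, late-interaction scores cost only polynomial width at fixed accuracy.

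## 1. Introduction

CLIP [1] is a dual encoder: it maps an image and a caption to one vector each and compares them by an inner product. A caption usually describes only part of an image. Xie et al. [2] therefore introduced SmartCLIP, whose contrastive loss restricts the image vector to a sparse, caption-dependent set of coordinates before taking the cosine. Their theory concerns the latent concepts that masked alignment identifies.

The mask also changes which score functions the model can express. Masking alone does not do this, since a mask can be moved onto the text vector. The cosine, however, divides by the norm of the *masked* image, and that norm depends on both inputs. We ask:

> How wide must a dual encoder without masks be to reproduce SmartCLIP's scores, or merely its rankings?

The first requirement arises when a student model has to match SmartCLIP's softmax probabilities. The second arises when masked retrieval has to be served from an inner-product index. For large $k$, the answers are as follows.

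| Requirement | Least width | Case $k=d$ |
|---|---|---|
| Rankings, fixed margin | $d^{\Theta(\log k)}$ | $2^{\Theta(\log^2 d)}$ |
| Scores, fixed accuracy | $(2d/k)^{\Theta(\sqrt k)}$ | $2^{\Theta(\sqrt d)}$ |
| Either, tolerance at most $e^{-k}$ | $(2d/k)^{\Theta(k)}$ | $2^{\Theta(d)}$ |

We make three contributions.

i. We determine the width needed for scores, for every embedding size, mask size and accuracy below $1/100$.

ii. We show that rankings need superpolynomial width even at a constant margin, and even if each caption distorts the scores in its own way.

iii. We construct a dual encoder that attains the ranking bound, including its dependence on the margin.

## 2. Related Work

**Caption-dependent image representations.** Conditional Similarity Networks [3] and ARTEMIS [4] reweight embedding coordinates according to a condition or a text. Llip [5] mixes visual tokens according to the caption. We study the sparse binary masks of [2]. We know of no earlier bounds on the width needed to remove them.

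**Limits of single-vector retrieval.** Weller et al. [6] relate embedding width to the retrieval patterns that can be realized. Closest to our work are results on late interaction, where an item consists of $N$ unit vectors. MUVERA [7] approximates the resulting Chamfer score in width $N^{O(1/\varepsilon^2)}$, up to lower-order factors. Jayaram [8] proved a lower bound of $(\varepsilon^2N)^{\Omega(1/\varepsilon)}$ using pattern matrices, and Jayaram et al. [9] nearly closed the gap. Agarwal et al. [10] obtained a width lower bound of $2^{\Omega(n)}$ for ranking, on instances with margin $\Theta(n^{-2})$. These separations are superpolynomial only when the tolerance tends to zero. Ours are superpolynomial at tolerance $1/100$.

**Approximate rank.** Set disjointness on $n$ elements has approximate rank $2^{\Theta(\sqrt n)}$ [11, 12]. Our averaging lemma is a primal form of Sherstov's pattern matrix method [13]. Our score encoder uses a polynomial in the style of [14, 15]. Our ranking encoder combines length-squared sampling [16, 17], the mean estimator of Kothari and O'Donnell [18], and the polynomial method [19].

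## 3. Problem Formulation

**Notations.** We identify a mask with a set $m\subseteq[d]$, and write $x_m$ for $x$ with the coordinates outside $m$ set to zero. Vector norms are Euclidean and logarithms are natural. $T_\nu$ is the Chebyshev polynomial of degree $\nu$. Throughout, $d\ge2$, $1\le k\le d$ and $0<\varepsilon\le1/100$.

**The masked cosine.** An *image* is a vector $x\in\mathbb R^d$. A *caption* is a pair $t=(m,y)$, where $1\le|m|\le k$ and $y$ is supported on $m$ with $\|y\|\le1$. The score is

$$s(x,t)=\frac{\langle x_m,y\rangle}{\|x_m\|},\tag{1}$$

with $s=0$ if $x_m=0$. This is the similarity in both contrastive terms of [2], with $y$ the normalized text embedding restricted to its mask.

Our lower bounds use only unit $y$. Consider the generating process of [2] with latent space $\mathbb R^d$, all masks of size at most $k$, full support and ground-truth encoders. Every pair with unit $y$ lies in the support of its negative pairs.

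**Goals.** A *dual encoder of width $r$* is a function $F(x,t)=\langle u(x),v(t)\rangle$, where $u$ and $v$ are arbitrary maps into $\mathbb R^r$. We consider two goals.

a. *Preserving scores:* $|F(x,t)-s(x,t)|\le\varepsilon$ for all $x,t$.

b. *Preserving rankings:* $F(x,t)>F(x',t)$ whenever $s(x,t)\ge s(x',t)+\varepsilon$.

Using inner products instead of cosines loses nothing. The functions $F$ that we construct are bounded, so they have factorizations with bounded $u,v$. Two padding coordinates then make both norms constant, and the temperature absorbs the scale.

**Examples.** Take $R,S\subseteq\{2,\dots,d\}$, $x=e_1+K\mathbf 1_R$ and $t=(\{1\}\cup S,e_1)$. Then

$$s(x,t)=(1+K^2|R\cap S|)^{-1/2}.$$

For large $K$, any one coordinate in $S$ can veto the match, so the score computes set disjointness. This makes Goal a expensive. It says nothing about Goal b, because the inner product $-|R\cap S|$ ranks these images correctly. The same distinction is drawn in [10] for the instance of [8].

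## 4. Width Theory

**Definition 4.1 (Simulation width).** Let $W_{\rm score}(d,k,\varepsilon)$ and $W_{\rm rank}(d,k,\varepsilon)$ be the least widths at which Goals a and b can be met. Put

$$\Lambda=\min\Big\{k,\sqrt{k\log(1/\varepsilon)}\Big\}\,\log\frac{2d}{k}.$$

**Theorem 4.2 (Score preservation).** *With absolute implied constants,*

$$\log W_{\rm score}=\Theta(\Lambda).$$

**Theorem 4.3 (Ranking preservation).** *Fix $\gamma\in(0,1/2)$. With implied constants depending only on $\gamma$,*

$$\log W_{\rm rank}=\begin{cases}\Theta\big(\varepsilon^{-1}\log k\,\log d\big)&\text{if }\varepsilon\ge k^{-1/2+\gamma},\\[2pt] \Theta(\Lambda)&\text{if }\varepsilon\le k^{-1/2-\gamma}.\end{cases}$$

**The order of normalization.** If the image were normalized before masking, the score would be $\langle x/\|x\|,y\rangle$, which has width $d$. The whole cost in both theorems comes from normalizing afterwards.

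**The shape of a narrow ranker.** The proof of Theorem 4.3 shows that a narrow ranker must distort the scores in a particular way. On our hard instance, it spends almost all of its output range on scores near zero and is nearly constant on either side. It thus approximates a sign function very accurately, and this forces the exponent $\varepsilon^{-1}\log k$. The ranker in Section 5 has this shape too.

**Late interaction.** The Chamfer score of two finite sets of unit vectors is the average, over caption vectors, of the largest inner product with an image vector.

**Corollary 4.4.** *Let $k=d$. Suppose every image and caption is represented by at most $N$ unit vectors in $\mathbb R^N$, and the Chamfer score is always within $1/200$ of $\max\{s,0\}$. Then $N\ge2^{\Omega(\sqrt d)}$.*

**Theoretical contribution.** Once the veto is noticed, the lower bound in Theorem 4.2 follows by established methods. Its upper bound is new: arbitrary real images and captions are no harder than disjointness, with no logarithmic loss in the exponent. Theorem 4.3 needs new arguments in both directions, since a ranker's outputs obey no prescribed bounds or gaps.

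## 5. Mask-free Encoders

We now describe the two encoders. Their analysis is in the supplementary material.

**Normalization through random vetoes.** For each $j$ with $x_j\ne0$, define a random set $R_j\subseteq[d]\setminus\{j\}$. Draw $g\sim\mathcal N(0,1)$. Given $g$, include each $l\ne j$ independently with probability $1-\exp(-g^2x_l^2/(2x_j^2))$. Since $\mathbb E e^{-g^2z/2}=(1+z)^{-1/2}$, every mask $m\ni j$ satisfies

$$\Pr[R_j\cap m=\emptyset]=\frac{|x_j|}{\|x_m\|}.\tag{2}$$

The law of $R_j$ depends only on the image. Given vectors $\mathbf a_R,\mathbf b_m$ whose inner products approximate disjointness, the score encoder is

$$u(x)=\bigoplus_{j=1}^d\operatorname{sgn}(x_j)\,\mathbb E\,\mathbf a_{R_j},\qquad v(t)=\bigoplus_{j=1}^d y_j\,\mathbf b_m.\tag{3}$$

The $j$th block of $u(x)$ is zero if $x_j=0$.

**Ranking through the inverse square.** If $a$ estimates the numerator of (1), then $\sum_{j\in m}x_j^2/a^2$ estimates $s^{-2}$ and is linear in the mask. Put $\eta=\varepsilon/10$ and $M=(k+1)/\eta^2$, and define

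$$G_x(a,m)=\operatorname{sgn}(a)\Big(M-\sum_{j\in m}\min\{x_j^2/a^2,\ \eta^{-2}\}\Big),\qquad G_x(0,m)=0.\tag{4}$$

The ranking encoder is $F(x,t)=\mathbb E\,G_x(\hat a,m)$, where $\hat a$ is a random estimate of $\langle x,y\rangle$. We take the law of $\hat a$ from a quantum algorithm, because that law is given by polynomials of low degree. The resulting encoder is deterministic and classical.

## 6. Conclusion and Limitation

A caption-dependent mask followed by normalization cannot be replaced by a polynomial increase in width, even for coarse ranking. Coarse ranking is nevertheless far cheaper than matching the scores.

**Limitation.** Theorem 4.3 leaves the exact order of the exponent open when $\varepsilon=k^{-1/2+o(1)}$, and its lower bound concerns text-to-image ranking. All bounds are asymptotic and worst-case. We have not tested whether trained models approach them. If every mask retained a fixed fraction of every image's norm, approximating $z^{-1/2}$ by a polynomial would give width $d^{O(1)}$ at fixed accuracy.

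---

# Supplementary Material

## A. Proof for the Upper Bound in Theorem 4.2

One feature $x_j/\|x_m\|$ for each pair $(m,j)$ with $j\in m$ represents $s$ exactly, in width at most $k(ed/k)^k$. This suffices if $\log(1/\varepsilon)\ge k/4$. Otherwise put $\ell=\lceil2\log(2/\varepsilon)\rceil$, so that $\ell\le k$.

In **Step 1** we control the random sets $R_j$ jointly. In **Step 2** we replace disjointness by a polynomial. In **Step 3** we reduce the dimension.

**Step 1.** Fix $x$ and $t=(m,y)$. Let $J=\{j\in m:x_j\ne0\}$ and $H_j=|R_j\cap m|$. By (2),

$$s(x,t)=\sum_{j\in J}\operatorname{sgn}(x_j)\,y_j\Pr[H_j=0].$$

We claim that every integer $h\ge0$ satisfies

$$\sum_{j\in J}\Pr[H_j\le h]^2\le2h+1.\tag{5}$$

Let $R_j'$ be an independent copy of $R_j$, generated from $g'$. Let $(\xi_l)_{l\in J}$ be independent exponential variables with rates $x_l^2$. The variable $(g^2+g'^2)/2$ is exponential with rate one, so $(R_j\cup R_j')\cap m$ has the law of $\{l\in J:\xi_l<\xi_j\}$.

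If both copies meet $m$ in at most $h$ points, their union meets it in at most $2h$. Hence $\Pr[H_j\le h]^2$ is at most the probability that $\xi_j$ is among the $2h+1$ smallest of the $\xi_l$. Summing over $j$ proves (5).

**Step 2.** Let $\nu=\lceil e\sqrt{k/\ell}\rceil$ and define the polynomials

$$\Phi(z)=\frac{1-T_\nu(1-2z)}{2\nu^2z},\qquad P(z)=\Phi(z)^{\ell+2}\prod_{i=1}^{\ell}\Big(1-\frac{kz}{i}\Big).$$

Since $T_\nu'(1)=\nu^2$, we have $P(0)=1$. Also $P(h/k)=0$ for $h=1,\dots,\ell$. For integers $\ell<h\le k$, we have $0\le\Phi(h/k)\le\ell/(e^2h)$, and the product has absolute value $\binom{h-1}{\ell}\le(eh/\ell)^\ell$. Thus

$$|P(h/k)|\le e^{-\ell-4}\,\ell^2/h^2.$$

Put $\tilde s=\sum_{j\in J}\operatorname{sgn}(x_j)y_j\,\mathbb EP(H_j/k)$. Cauchy–Schwarz and (5) give

$$|\tilde s-s|\le\sum_{\ell<h\le k}|P(h/k)|\sqrt{2h+1}\le2\sqrt3\,e^{-\ell-4}\ell^{3/2}\le e^{-\ell/2}\le\varepsilon/2.$$

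The degree $q$ of $P$ is $O(\sqrt{k\ell})$. Let $\|P\|_1$ denote the sum of the absolute values of its coefficients. This norm is submultiplicative. The coefficients of $T_\nu(1-2z)$ alternate in sign, so its norm is $T_\nu(3)\le6^\nu$. Therefore

$$\|P\|_1\le6^{\nu(\ell+2)}\binom{k+\ell}{\ell}=e^{O(\sqrt{k\ell})}.$$

**Step 3.** Write $P(z)=\sum_ic_iz^i$. Then $P(|R\cap m|/k)$ is the inner product of

$$\bigoplus_i\operatorname{sgn}(c_i)\sqrt{|c_i|}\,\big(\mathbf 1_R/\sqrt k\big)^{\otimes i}\quad\text{and}\quad\bigoplus_i\sqrt{|c_i|}\,\big(\mathbf 1_m/\sqrt k\big)^{\otimes i}.$$

The product of their norms is at most $\Gamma=\|P\|_1(d/k)^{q/2}$, and there are at most $2^{d+1}$ such vectors. The Johnson–Lindenstrauss lemma yields vectors $\mathbf a_R,\mathbf b_m$ of dimension $O(kd\,\Gamma^2/\varepsilon^2)$ with

$$\big|\langle\mathbf a_R,\mathbf b_m\rangle-P(|R\cap m|/k)\big|\le\frac{\varepsilon}{2\sqrt k}\quad\text{for all }R,m.$$

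Since $\sum_j|y_j|\le\sqrt k$, the encoder (3) is within $\varepsilon/2$ of $\tilde s$. Its width is $O(kd^2\Gamma^2/\varepsilon^2)$. Each of $\log\Gamma$, $\log d$ and $\log(1/\varepsilon)$ is $O(\Lambda)$. ∎

## B. Proof for the Upper Bounds in Theorem 4.3

The second case follows from $W_{\rm rank}(d,k,\varepsilon)\le W_{\rm score}(d,k,\varepsilon/3)$. For the first case, **Step 1** provides an estimator of low degree, **Step 2** builds the encoder, and **Step 3** checks its order.

**Step 1.** We use [18, Theorem 1.1]. Let $\mu$ be a distribution on a finite set $\Omega$, and let $Y:\Omega\to\mathbb R$ take values with finite binary expansions. Suppose we have controlled access to $Y$, to a unitary $U$ with first column $(\sqrt{\mu(\omega)})_\omega$, and to their inverses. There is a quantum algorithm that makes $O(n\log(1/\delta))$ calls and, with probability at least $1-\delta$, estimates $\mathbb E_\mu Y$ to within $\operatorname{sd}_\mu(Y)/n$. It needs no prior bound on the standard deviation.

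For a general real $Y$, round each value with relative error at most $\eta/2$ and take $n=\lceil4/\eta\rceil$. The output $\hat a$ then satisfies

$$\Pr\Big[\,|\hat a-\mathbb E_\mu Y|>\eta\sqrt{\mathbb E_\mu Y^2}\,\Big]\le\delta.\tag{6}$$

Now fix $Y$, take $U$ real orthogonal, and defer all measurements. As in [19], each call to $U$ or $U^\top$ raises the degree of the amplitudes in the entries of $U$ by at most one. Each probability $\Pr[\hat a=a]$ is therefore a real polynomial in these entries, of degree at most $q=O(\eta^{-1}\log(1/\delta))$. Its coefficients do not depend on $\mu$.

**Step 2.** Let $\mathcal G$ be the set of nonzero multiples of $\eta/\sqrt k$ in $[-1,1]$, and let $\Omega=\{\bot\}\cup([d]\times\mathcal G)$.

For a caption $t$, round each $y_j$ toward zero to a multiple $y_j'$ of $\eta/\sqrt k$. Then $\|y'\|\le1$ and $\|y-y'\|\le\eta$. Let $\mu_t$ put mass $(y_j')^2$ on $(j,y_j')$ whenever $y_j'\ne0$, and the remaining mass on $\bot$. Choose a corresponding orthogonal matrix $U_t$.

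For an image $x$, put $Y_x(j,g)=x_j/g$ and $Y_x(\bot)=0$. Then

$$\mathbb E_{\mu_t}Y_x=\langle x,y'\rangle,\qquad\mathbb E_{\mu_t}Y_x^2\le\|x_m\|^2.$$

Apply Step 1 with $\delta=\eta/(10M)$ and set

$$F(x,t)=\sum_a\Pr[\hat a=a]\,G_x(a,m).$$

By (4), $G_x(a,m)$ is affine in $\mathbf 1_m$. Take as caption features the monomials of degree at most $q$ in the entries of $U_t$, each multiplied by $1$ or by a coordinate of $\mathbf 1_m$. Then $F$ is a linear combination of these features with coefficients depending only on $x$.

The width is at most $(d+1)(|\Omega|^2+1)^q$, whose logarithm is

$$O\big(\varepsilon^{-1}\log(k/\varepsilon)\log(d/\varepsilon)\big).$$

For $\varepsilon\ge k^{-1/2}$, this is the claimed bound.

**Step 3.** Let $\phi$ be the odd function that equals $M-z^{-2}$ for $z\ge\eta$ and is linear on $[-\eta,\eta]$. It is increasing, with slope at least $1/4$ on $[-2,2]$. Both $|\phi|$ and $|G_x|$ are at most $M$.

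Put $\hat s=\hat a/\|x_m\|$, or $\hat s=0$ if $x_m=0$. Outside the failure event in (6), we have $|\hat s-s|\le2\eta$, and one of two cases holds.

- If $|\hat s|\ge\eta$, no term in (4) is truncated, so $G_x(\hat a,m)=\phi(\hat s)$.
- If $|\hat s|<\eta$, either $\hat a=0$ or the sum in (4) lies in $[\eta^{-2},k\eta^{-2}]$. Hence $|G_x(\hat a,m)|\le\phi(\eta)$.

In both cases $\phi(s-4\eta)\le G_x(\hat a,m)\le\phi(s+4\eta)$. Taking expectations gives

$$\phi(s-4\eta)-2\delta M\le F(x,t)\le\phi(s+4\eta)+2\delta M.$$

Raising the score by at least $\varepsilon=10\eta$ thus raises $F$ by at least $\eta/2-4\delta M>0$. This holds even across different captions, so the encoder also preserves image-to-text rankings. ∎

## C. Proof for the Lower Bounds

We use two facts about real univariate polynomials.

**Fact 1** [20]. If $2^{-n}\le\delta\le1/3$, $p(0)=1$, and $|p(h)|\le\delta$ for $h=1,\dots,n$, then $\deg p=\Omega(\sqrt{n\log(1/\delta)})$.

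**Fact 2** [21]. Suppose $\deg p\le q$, $q^2\le N/2$, and $|p|\le B$ at $N+1$ consecutive integers. On the interval they span, $|p|\le2B$ and $|p'|\le4Bq^2/N$.

Fact 2 follows from Markov's inequality $\|p'\|_\infty\le2q^2\|p\|_\infty/N$ together with $\|p\|_\infty\le B+\|p'\|_\infty/2$.

**Step 1** builds the instance, and **Step 2** turns small width into low degree. **Step 3** treats scores. **Step 4** normalizes a ranker, and **Steps 5 and 6** treat the two ranking regimes. Let $F$ have width $r$ and meet the goal in question.

**Step 1.** We first show that $r\ge d$. For $t_j=(\{j\},e_j)$ and $x\in\{\pm1\}^d$, the number $\langle u(x)-u(-x),v(t_j)\rangle$ is nonzero with sign $x_j$. Every sign pattern occurs, so the $v(t_j)$ are linearly independent. This proves all the lower bounds when $k$ is bounded. We assume from now on that $k$ is large, depending on $\gamma$ in the case of Theorem 4.3.

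Take integers $n\ge8$ and $b\ge2$ with $2n+2\le k$ and $4nb+2\le d$. A *literal* is a triple $\lambda=(i,j,\tau)\in[n]\times[b]\times\{\pm1\}$. Reserve basis vectors $e_0,e_*$, and two further basis vectors $e_\lambda,e_\lambda'$ for each literal.

Our captions are indexed by $(\sigma,w)\in[b]^n\times\{\pm1\}^n$. Such a caption uses the literals $\lambda_i=(i,\sigma_i,w_i)$. Its mask consists of the coordinates of $e_0$, $e_*$ and all $e_{\lambda_i},e'_{\lambda_i}$. Its direction is

$$y=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{i=1}^ne_{\lambda_i}.$$

For $X\in\{\pm1\}^{n\times b}$, let $h(X,t)=|\{i:X_{i\sigma_i}\ne w_i\}|$. We use three kinds of image.

*Rulers.* For $|a|\le0.6$, the image $x^a=\sqrt2\,a\,e_0+\sqrt{1-2a^2}\,e_*$ has score $a$ for every caption.

*Vetoes.* For a set $Z$ of literals and $|\beta|\le(2n)^{-1/2}$, put

$$x^{a,\beta,Z}=x^a+\sum_{\lambda=(i,j,\tau)\in Z}K^i\Big(\sqrt{2n}\,\beta\,e_\lambda+\sqrt{1-2n\beta^2}\,e_\lambda'\Big).$$

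With $I=\{i:\lambda_i\in Z\}$, its score is

$$\frac{a+\beta\sum_{i\in I}K^i}{\big(1+\sum_{i\in I}K^{2i}\big)^{1/2}}.$$

This equals $a$ if $I$ is empty. Fix $K$ so large that otherwise it is within $\varepsilon$ of $\beta$. The *veto family* $(a,\beta)$ assigns to each $X$ the image with $Z=\{(i,j,\tau):\tau\ne X_{ij}\}$. For this image, $|I|=h(X,t)$.

*Ramps.* The *ramp family* assigns to each $X$ the image

$$\sqrt{7/8}\,e_*+\frac1{\sqrt{8n}}\sum_{\lambda=(i,j,\tau)}\tau X_{ij}\,e_\lambda.$$

Its masked norm is one and its score is $(1-2h(X,t)/n)/4$.

**Step 2.** For a function $f$ of a uniformly random $X$, define its *profile* at $t$ by $\bar f_t(h)=\mathbb E[f(X)\mid h(X,t)=h]$.

**Lemma C.1.** *Let $V$ be a linear space of real functions on $\{\pm1\}^{n\times b}$, and let $q\ge1$ be an integer. At least half of the captions $t$ have the following property. For every $f\in V$ there is a polynomial $p$ of degree less than $q$ with*

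$$\max_{h\in\{0,\dots,n\}}|\bar f_t(h)-p(h)|\le\sqrt{2(n+1)\,b^{-q}\dim V}\;\|f\|_\infty.$$

*Proof.* Write $\sigma(S)=\{(i,\sigma_i):i\in S\}$. The Fourier expansion of $f$ gives

$$\mathbb E[f\mid X_{i\sigma_i}=z_i\text{ for all }i]=\sum_{S\subseteq[n]}\hat f(\sigma(S))\prod_{i\in S}z_i.$$

Let $E_\sigma f(z)$ be the sum of the terms with $|S|\ge q$. By Minsky–Papert symmetrization, averaging the other terms over the Hamming sphere of radius $h$ about $w$ gives a polynomial $p(h)$ of degree less than $q$.

Choose an orthonormal basis $(f_l)$ of $V$ and put $\psi(\sigma,z)=\sum_l(E_\sigma f_l(z))^2$. By Cauchy–Schwarz, every $f\in V$ satisfies

$$(E_\sigma f(z))^2\le\psi(\sigma,z)\,\|f\|_\infty^2.$$

For uniform $\sigma$, a fixed set of $j$ positions has the form $\sigma(S)$ with probability at most $b^{-j}$. Parseval's identity therefore gives $\mathbb E_{\sigma,z}\psi\le b^{-q}\dim V$.

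Let $\psi_t(h)$ be the average of $\psi(\sigma,\cdot)$ over the sphere of radius $h$ about $w$. Since $w$ is uniform for a random caption,

$$\mathbb E_t\sum_{h=0}^n\psi_t(h)\le(n+1)\,b^{-q}\dim V.$$

For at least half of the captions, the sum is at most twice this bound. Finally, Jensen's inequality gives $|\bar f_t(h)-p(h)|^2\le\psi_t(h)\|f\|_\infty^2$. ∎

**Step 3 (Theorem 4.2).** Take

$$n=\lfloor k/10\rfloor,\qquad b=\lfloor2d/k\rfloor.\tag{7}$$

These satisfy the constraints of Step 1, and $\log b\ge\frac12\log(2d/k)$. Let $L=\min\{1/\varepsilon,e^{\kappa n}\}$, where $\kappa<\log2$ is a small absolute constant. For large $k$ we have $L\ge100$.

Evaluate $F(\cdot,t)$ on the veto family $(1/2,0)$. As $t$ varies, the resulting functions of $X$ are bounded by one and span a space of dimension at most $r$. Let $q$ be least with $b^q\ge2(n+1)rL^2$. Lemma C.1 gives a polynomial of degree less than $q$ with

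$$p(0)\ge\tfrac12-\tfrac2L,\qquad|p(h)|\le\tfrac3L\quad(h=1,\dots,n).$$

Fact 1, applied to $p/p(0)$ with $\delta=7/L$, gives $q\ge c\sqrt{n\log L}$ for an absolute $c>0$. By minimality of $q$ and $r\ge d\ge4nb$, we have $b^q\le r^2L^2$. Hence

$$2\log r\ge c\sqrt{n\log L}\,\log b-2\log L.$$

Since $\log L\le\sqrt\kappa\sqrt{n\log L}$, the last term is absorbed when $\kappa$ is small. Thus $\log r=\Omega(\Lambda)$.

**Step 4.** Now let $F$ meet Goal b, and write $\theta_t(a)=F(x^a,t)$. For each caption, apply an increasing affine map to $F(\cdot,t)$ so that $\theta_t(\pm2\varepsilon)=\pm1$. The width becomes at most $\rho=r+1$. Scores in $[-\varepsilon,\varepsilon]$ now give $|F|<1$.

Call $t$ *tame* if $|F(x,t)|\le\rho$ whenever $|s(x,t)|\le1/2$. We claim that at most $\rho$ captions are not tame.

If $t$ is not tame, then for some $a\in\{\pm0.6\}$ every image of score $a$ has $|F(\cdot,t)|>\rho$. Let $Z$ consist of all literals that $t$ does not use. The image $x^{a,0,Z}$ has score $a$ for $t$, and score in $[-\varepsilon,\varepsilon]$ for every other caption. Thus $\rho+1$ such captions would give a strictly diagonally dominant submatrix of $F$ of order $\rho+1$. Such a matrix is nonsingular, which contradicts the width bound and proves the claim.

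If $\rho\ge b^n$, the bounds sought in Steps 5 and 6 already hold. Otherwise fewer than half of the $(2b)^n$ captions fail to be tame.

Let $L\ge1$ be an integer with $4(L-1)\varepsilon\le(2n)^{-1/2}$, and put $\beta_i=4(i-1)\varepsilon$ for $i\in[L]$. Consider the ramp family and the $2L$ veto families $(\pm1/2,\beta_i)$. All their scores lie in $[-1/2,1/2]$. Evaluating $F(\cdot,t)$ on these families, for all $t$, gives a space of functions of dimension at most $3L\rho$.

Let $q$ be least with $b^q\ge6(n+1)n^2L^3\rho^3$. Since $\rho\ge4nb$,

$$q\log b\le6\log\rho+3\log L.\tag{8}$$

By Lemma C.1, there is a tame caption $t$ such that

$$\text{all }2L+1\text{ profiles of }F(\cdot,t)\text{ are within }\tfrac1{nL}\text{ of polynomials of degree less than }q.\tag{9}$$

We fix this caption and drop it from the notation.

**Step 5 (Theorem 4.3, $\varepsilon\le k^{-1/2-\gamma}$).** Use (7), and take

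$$L=\Big\lfloor\min\Big\{\frac1{4\varepsilon\sqrt k},\ e^{\kappa n}\Big\}\Big\rfloor.$$

The hypothesis gives $1/(\varepsilon\sqrt k)\ge\varepsilon^{-\gamma}$. For large $k$ we therefore have $L\ge16$ and $\log L=\Omega_\gamma(\min\{k,\log(1/\varepsilon)\})$.

The $L$ intervals $[\theta(\beta_i-2\varepsilon),\theta(\beta_i+2\varepsilon)]$ tile an interval of length $\Delta\ge2$. Choose $i$ whose interval has length at most $\Delta/L$, and let $z$ be its midpoint.

One end of the tiled interval is at distance at least $\Delta/2$ from $z$. The outputs for score $1/2$ lie above the upper end, and those for score $-1/2$ lie below the lower end. So one of the families $(\pm1/2,\beta_i)$ has a profile with

$$|\bar f(0)-z|\ge\frac\Delta2,\qquad|\bar f(h)-z|\le\frac{\Delta}{2L}\quad(h\ge1).$$

The error in (9) is at most $\Delta/(2L)$. The corresponding polynomial therefore has $|p(0)-z|\ge\Delta/4$ and $|p(h)-z|\le\Delta/L$ for $h=1,\dots,n$.

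Apply Fact 1 to $(p-z)/(p(0)-z)$ with $\delta=4/L$. This gives $q=\Omega(\sqrt{n\log L})$ with an absolute constant. Inserting this into (8) and absorbing $\log L$ as in Step 3 yields $\log\rho=\Omega_\gamma(\Lambda)$.

**Step 6 (Theorem 4.3, $\varepsilon\ge k^{-1/2+\gamma}$).** Take $n=\lfloor k^{1-\gamma}\rfloor$, $b=\lfloor d^\gamma/5\rfloor$ and $L=1$. For large $k$, the constraints of Step 1 hold, $b\ge d^{\gamma/2}$, and $n\varepsilon^2\ge k^\gamma/2$. By (8), it suffices to prove

$$q=\Omega\big(\varepsilon^{-1}\log(n\varepsilon^2)\big).\tag{10}$$

Since $\varepsilon^{-1}\log(n\varepsilon^2)\le2\sqrt n$, we may assume that $\zeta:=q^2/n\le10^{-3}$. The error in (9) is at most $\zeta$.

*Vetoes force the ranker to be flat.* The profile of the family $(1/2,0)$ has $A:=\bar f(0)>1$, and $|\bar f(h)|\le1$ for $h\ge1$. Its polynomial is bounded by $2A$ on $\{0,\dots,n\}$. Fact 2 gives

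$$A-1-2\zeta\le p(0)-p(1)\le8A\zeta,$$

so $A\le1+11\zeta$.

An image with score in $[3\varepsilon,1/4]$ is ranked above the ruler $x^{2\varepsilon}$ and below every image of score $1/2$. Its output therefore lies in $[1,A]$. Arguing in the same way with the family $(-1/2,0)$, we obtain

$$|F(x,t)-\operatorname{sgn}s(x,t)|\le11\zeta\quad\text{whenever }3\varepsilon\le|s(x,t)|\le1/4.\tag{11}$$

*Ramps make flatness expensive.* Write the polynomial for the ramp family in the variable $z=(1-2h/n)/4$. By (9) and (11), $|p(z)-\operatorname{sgn}z|\le12\zeta$ at all grid points with $|z|\ge3\varepsilon$.

The grid spacing is $1/(2n)\le\varepsilon$, and on each side these points span at least $n/3$ gaps. Applying Fact 2 to $p-1$ and $p+1$ gives

$$|p(z)-\operatorname{sgn}z|\le24\zeta\quad\text{for }4\varepsilon\le|z|\le1/4.$$

It remains to use the classical degree bound for the sign function. Sharp asymptotics are in [22], but the following short argument suffices. The odd part $p_o$ of $p$ obeys the same estimate. Define $Q$ by $Q(z^2)=1-p_o(z)^2$. Then $\deg Q\le q$, $Q(0)=1$, and $|Q|\le50\zeta$ on $[16\varepsilon^2,1/16]$. Chebyshev's bound on the growth of a polynomial outside an interval yields

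$$1\le50\zeta\;T_q\!\Big(\frac{1+(16\varepsilon)^2}{1-(16\varepsilon)^2}\Big)\le50\zeta\Big(\frac{1+16\varepsilon}{1-16\varepsilon}\Big)^q\le50\,\frac{q^2}{n}\,e^{40q\varepsilon}.$$

Hence $n\varepsilon^2\le50(q\varepsilon)^2e^{40q\varepsilon}\le50e^{42q\varepsilon}$. For large $k$ this is (10), and both theorems are proved. ∎

## D. Proof for Corollary 4.4

We use the guarantee of MUVERA [7] as stated in [9, Eq. (1.3)]. For sets of at most $N$ unit vectors in $\mathbb R^N$, there is a random dual encoder of width

$$(N/\alpha)^{O(1/\alpha^2)}\log(1/\delta)\log(N/\delta)$$

that approximates the Chamfer score of each fixed pair within $\alpha$, except with probability $\delta$.

The proof that $r\ge d$ and Step 3 of Section C together use only $2^{O(d)}$ pairs. Both arguments remain valid with $\max\{s,0\}$ in place of $s$. Take $\alpha=1/200$, and take $\delta=2^{-O(d)}$ small enough for a union bound over these pairs.

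We obtain a dual encoder of width $(2N)^{O(1)}d^2$ that is within $1/100$ of $\max\{s,0\}$ on all of them. By Step 3 with $k=d$, this width is at least $2^{\Omega(\sqrt d)}$. Hence $N\ge2^{\Omega(\sqrt d)}$. ∎
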